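# Rate-Distortion Thresholds for Consistent Model Selection on Ultra-High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, including its constant, the smallest penalty that makes the generalized information criterion consistent on all designs with a sparse Riesz condition and sufficiently strong signals. The number $p$ of covariates grows faster than every power of the sample size $n$, and the search size $s$ satisfies $s\log p=O(n)$. For i.i.d. centered errors with variance $\sigma^2$ that satisfy a Lindeberg condition, the critical penalty per variable is
$$n\{\sigma^2-D(n^{-1}\log p)\},$$
where $D$ is Shannon's distortion-rate function of the error distribution. An empirical version holds for all exchangeable errors, without moment assumptions. Under the i.i.d. assumptions, the same quantity is the exact limit for detecting one relevant covariate by any procedure, in the worst case over covariate distributions and heteroscedastic alternatives. For sub-Gaussian, Weibull and finite-variance Student errors, a single residual-based formula estimates the critical penalty without knowledge of the variance or the family, provided $s=n^{o(1)}$ and $\log p\le n^\gamma$ for some $\gamma<1$.

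**Keywords:** model selection consistency, generalized information criterion, minimal penalty, heavy tails, rate-distortion function

## 1. Introduction

An information criterion must charge each variable more than an irrelevant variable can gain by fitting noise. With Gaussian errors and $p$ candidates, that gain is about $2\sigma^2\log p$. This calculation underlies the risk inflation criterion or RIC (Foster and George, 1994), the extended BIC (Chen and Chen, 2008), the corrected RIC (Zhang and Shen, 2010) and the Gaussian theory of minimal penalties (Birgé and Massart, 2007).

Kim, Kwon and Choi (2012) asked how the admissible number of covariates depends on the error distribution. For the generalized information criterion (GIC), their sufficient conditions allow exponentially many covariates under Gaussian errors, but only polynomially many under finitely many moments. They left the estimation of the noise level open. Later work gave sufficient conditions for other losses (Fan and Tang, 2013; Kim and Jeon, 2016) and for sub-Weibull errors (Zhang, Liu and Yang, 2026). Unknown noise levels are treated by Arlot and Massart (2009), Baraud, Giraud and Huet (2009) and Sardy, van Cutsem and van de Geer (2026). Heavy tails are known to slow the rates on particular fixed designs (Mitchell and van de Geer, 2008; Comminges et al., 2021). Exact asymptotics for the largest spurious fit are known for light-tailed random designs (Cai and Jiang, 2012; Fan, Shao and Zhou, 2018). To our knowledge, the penalty that a general error distribution requires over all designs has not been identified.

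In this paper, we identify it when $p$ is superpolynomial in $n$. Choosing one of $p$ columns describes the noise with $\log p$ nats. We show that the worst design removes as much squared error as an optimal lossy code of that length, and that no design removes more per selected variable. One design is nearly least favorable for all error distributions at once. Inverting the formula gives the maximal number of covariates for a given penalty. In particular, the polynomial restriction under moment conditions is unnecessary. On the other hand, the Gaussian constant can be too small even for bounded errors.

Lossy compression has been connected with denoising by Donoho (2002) and Fletcher et al. (2006). Mutual information has been used to bound selection bias by Russo and Zou (2016) and Jiao, Han and Weissman (2017). Our proofs use an entropy inequality of Bristiel and Caputo (2024), the idea of type covering (Berger, 1971) and the soft covering argument (Wyner, 1975; Han and Verdú, 1993). The classical source coding theorem does not suffice here, because its error is $o(n)$ and the penalty itself is usually $o(n)$. Our main technical result is a covering theorem with small *relative* error, valid uniformly over all vectors in $\mathbb R^n$ and at vanishing rates.

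Section 2 defines the GIC and the critical penalty. Section 3 states the main theorems and gives examples. Section 4 treats other procedures, estimation of the penalty and the scope of the results, and Section 5 concludes. All proofs are in the appendices.

## 2. Generalized Information Criterion and the Distortion-Rate Function

Consider the model
$$Y=\mathbf X\beta^*+\varepsilon,$$
where $\mathbf X$ is an $n\times p_n$ matrix with columns $X^j$. Except in Section 4.1, $\mathbf X$ is nonrandom. Let $\pi^*$ be the support of $\beta^*$, let $q_n=|\pi^*|$, and let $b_n=\min_{j\in\pi^*}|\beta_j^*|$. Write $\mathrm{RSS}(\pi)$ for the residual sum of squares of the submodel $\pi$. The GIC with penalty $\lambda$ and search size $s_n\ge1$ selects
$$\hat\pi_\lambda=\operatorname{argmin}_{|\pi|\le s_n}\{\mathrm{RSS}(\pi)+\lambda|\pi|\}.$$
Our $\lambda$ corresponds to $\lambda\sigma^2$ in Kim, Kwon and Choi (2012). The criterion is consistent if $\Pr(\hat\pi_{\lambda_n}=\pi^*)\to1$.

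Let $Z$ have a distribution $F$ with finite second moment. Write $I$ for mutual information and $\mathrm{KL}$ for relative entropy, both in nats. The distortion-rate function (Shannon, 1959) is
$$D_F(r)=\inf\{\mathrm E(Z-U)^2: I(Z;U)\le r\},$$
and the rate-distortion function is $R_F(d)=\inf\{r:D_F(r)\le d\}$. We work with the gain
$$G_F(r)=\mathrm EZ^2-D_F(r)=\sup_{I(Z;U)\le r}\mathrm E(2ZU-U^2)=\sup_{I(Z;V)\le r}\mathrm E\{\mathrm E(Z\mid V)^2\}.$$
For $e\in\mathbb R^n$ with empirical distribution $F_e$, put
$$N_L(e)=\{nG_{F_e}(L/n)\}^{1/2}.$$
We use three properties.

- **P1:** $G_F$ is nondecreasing and concave, and $G_F(0)=(\mathrm EZ)^2$. Hence $G_F(cr)\le cG_F(r)$ and $N_{cL}\le\sqrt c\,N_L$ for $c\ge1$.
- **P2:** If $F$ has mean 0 and variance $\sigma^2$, then $G_F(r)\ge\sigma^2(1-e^{-2r})$. Equality holds for the Gaussian distribution.
- **P3:** $N_L$ is a permutation invariant seminorm, and $N_L(e)\le\|e\|$.

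P1 and P2 are classical (Berger, 1971). For P3, let $T$ be uniform on $\{1,\dots,n\}$. By data processing,
$$N_L(e)^2=\sup\{n\,\mathrm E[\mathrm E(e_T\mid V)^2]: nI(T;V)\le L\}.\tag{1}$$
Thus $N_L$ is a supremum of seminorms, each bounded by the Euclidean norm.

The empirical critical penalty and, for i.i.d. errors with distribution $F$, the population critical penalty are
$$\Lambda_n=N_{\log p_n}(\varepsilon)^2,\qquad \bar\Lambda_n=nG_F(n^{-1}\log p_n).$$

## 3. Consistency of the GIC on Ultra-High Dimensions

Let $\rho_n$ be the minimum, over $|\pi|\le s_n+q_n$, of the smallest eigenvalue of $\mathbf X_\pi'\mathbf X_\pi/n$. Throughout, $p_n\to\infty$.

### 3.1 Regularity Conditions

Each theorem uses some of the following conditions.

- **A1:** The errors $\varepsilon_1,\dots,\varepsilon_n$ are exchangeable.
- **A2:** $q_n\le s_n$ and $\rho_n>0$.
- **A3:** $\log p_n/\log n\to\infty$.
- **A4:** $q_n<s_n$ and $s_n\log p_n=O(n)$.
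- **A5:** The errors are i.i.d. with a fixed distribution $F$, mean 0 and variance $\sigma^2\in(0,\infty)$, and
$$n\,\mathrm E\{\varepsilon_1^2\,1(\varepsilon_1^2>t\bar\Lambda_n)\}=o(\bar\Lambda_n)\quad\text{for every }t>0.$$

Condition A2 is a sparse Riesz condition in which $\rho_n$ may vanish at any rate. Conditions A3 and A4 are not needed for sufficiency. Condition A5 is a Lindeberg condition, which prevents a single error from dominating the penalty.

**Remark 1** By P2, the Lindeberg condition holds if $\mathrm E|\varepsilon_1|^\nu<\infty$ and $\log p_n\ge cn^{2/\nu}$ for some $\nu\ge2$ and $c>0$. When $\log p_n\asymp n$, finite variance is therefore enough.

### 3.2 The Main Theorems

The first theorem shows that no design needs a penalty larger than $\Lambda_n$.

**Theorem 2** *Assume A1 and A2, and fix $\delta\in(0,1]$. With probability tending to 1, $\hat\pi_\lambda=\pi^*$ simultaneously for all $\lambda$ satisfying*
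$$(1+\delta)\Lambda_n<\lambda\le\delta\,n\rho_nb_n^2/16 .$$
*If $q_n=0$, neither A2 nor the upper bound on $\lambda$ is needed.*

The second theorem shows that a design with sparse eigenvalues bounded below can need all of this penalty.

**Theorem 3** *Assume A3 and A4, and fix $\delta\in(0,1)$. There is a sequence of designs, not depending on the error distribution, with $\max_j\|X^j\|^2\le n$ and $\liminf\rho_n>0$, that has the following property. For all errors satisfying A1 and all $\beta^*$ with support $\{1,\dots,q_n\}$,*
$$\Pr\Big[\max_j\{\mathrm{RSS}(\pi^*)-\mathrm{RSS}(\pi^*\cup\{j\})\}\ge(1-\delta)\Lambda_n\Big]\to1 .$$
*Hence $\Pr\{\hat\pi_{\lambda_n}=\pi^*,\ \lambda_n<(1-\delta)\Lambda_n\}\to0$, even if $\lambda_n$ depends on the data.*

**Theorem 4** *Under A3 and A5, $\Lambda_n/\bar\Lambda_n\to1$ in probability.*

These three theorems immediately give the threshold for a nonrandom penalty.

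**Corollary 5** *Assume A3, A4 and A5.*

*(a) If $\liminf\lambda_n/\bar\Lambda_n>1$, the GIC is consistent whenever A2 holds and $\lambda_n=o(n\rho_nb_n^2)$.*

*(b) If $\limsup\lambda_n/\bar\Lambda_n<1$, there are designs with $\max_j\|X^j\|^2\le n$ and $\liminf\rho_n>0$, and supports of size $q_n$, for which $\Pr(\hat\pi_{\lambda_n}=\pi^*)\to0$ however strong the signals are.*

Equivalently, in this range the maximal number of covariates for the penalty $\lambda_n$ is
$$\exp\big[nR_F\{\sigma^2-(1+o(1))\lambda_n/n\}\big].$$

To evaluate the threshold when $\log p_n=o(n)$, we need the behavior of $G_F$ near 0.

**Theorem 6** *Let $Z\sim F$ have mean 0 and finite positive variance, and let $r\to0$.*

*(a) $G_F(r)/r\to2\sigma_*^2$, where $\sigma_*^2=\sup_{t\ne0}2t^{-2}\log\mathrm Ee^{tZ}\in[\sigma^2,\infty]$.*

*(b) Suppose that $H(t)=-\log\Pr(|Z|>t)$ is finite and continuous, and that $t^2/H(t)$ eventually increases to $\infty$. Then*
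$$G_F(r)\sim\mathrm E\{Z^2\,1(|Z|>t_r)\},$$
*where $t_r\to\infty$ solves $H(t_r)e^{-H(t_r)}=r$.*

Examples 2 and 3 assume A3, A4 and $\log p_n=o(n)$.

**Example 1 (finitely many moments).** Let the errors be i.i.d. and centered, with $\mathrm E|\varepsilon_1|^\nu<\infty$ for some $\nu>2$. Appendix D shows that, for every $p_n\to\infty$,
$$\Lambda_n=O_p\{n^{2/\nu}(\log p_n)^{1-2/\nu}\}.\tag{2}$$
Take $\lambda_n=n^\xi=o(n\rho_nb_n^2)$ with $\xi>2/\nu$. Under A2, Theorem 2 gives consistency when
$$\log p_n=o(n^{(\nu\xi-2)/(\nu-2)}).$$
For $\nu=2k$, Theorem 2 of Kim, Kwon and Choi (2012) requires $p_n=o\{(n^\xi\rho_n)^k\}$.

**Example 2 (sub-Gaussian errors).** If $\sigma_*^2<\infty$, then $\bar\Lambda_n\sim2\sigma_*^2\log p_n$, and A5 holds because $\bar\Lambda_n/\log n\to\infty$. The RIC, the corrected RIC and the extended BIC charge at most $(2+o(1))\sigma^2\log p_n$ for an additional variable. By Theorem 3, they are inconsistent on some design whenever $\sigma_*>\sigma$. This includes every bounded distribution with nonzero third moment. The same conclusion holds for $n\log\mathrm{RSS}(\pi)+2|\pi|\log p_n$, because $\mathrm{RSS}(\pi^*)\le(1+o_p(1))n\sigma^2$.

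**Example 3 (heavy tails).** For Student errors with $\nu>2$ degrees of freedom, $\Pr(|\varepsilon_1|>t)\sim ct^{-\nu}$. Theorem 6(b) gives
$$\bar\Lambda_n\sim\frac{\nu}{\nu-2}\,(cn)^{2/\nu}\left\{\frac{\log p_n}{\log(n/\log p_n)}\right\}^{1-2/\nu}.$$
For centered Weibull errors, with $\Pr(|\varepsilon_1|>t)=\exp\{-(t/c)^a\}$ and $0<a<2$, it gives
$$\bar\Lambda_n\sim c^2\log p_n\,\{\log(n/\log p_n)\}^{2/a-1}.$$
Condition A5 holds in both cases, since $\bar\Lambda_n/n^{2/\nu}\to\infty$ in the first and $\bar\Lambda_n/(\log n)^{2/a}\to\infty$ in the second.

For Laplace errors and $\log p_n\asymp n^\gamma$, the threshold is $\tfrac12(1-\gamma)\sigma^2\log n\log p_n$. Among the penalties compared by Kim, Kwon and Choi (2012), $\sigma^2\log n\log p_n$ is above this threshold and $\sigma^2\log\log n\log p_n$ is below it.

## 4. Remarks

### 4.1 Procedures Other Than the GIC

The quantity $\bar\Lambda_n$ also limits procedures that do not use least squares. We show this for the problem of deciding whether the true model is empty.

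Let the pairs $(y_i,\mathbf x_i)$ be i.i.d., with $y_i\sim F$. In a *null model*, $y_i$ is independent of $\mathbf x_i$. In a *single-signal model*, $\mathrm E(y_i\mid\mathbf x_i)=\beta x_{ij}$ for one index $j$. The errors of a single-signal model may be heteroscedastic.

**Theorem 7** *Assume A3, let $F$ satisfy A5, and fix $\delta\in(0,1)$.*

*(a) The GIC with $\lambda_n=(1+\delta)\bar\Lambda_n$ selects the empty model with probability tending to 1 under every sequence of null models. It selects a nonempty model with probability tending to 1 under every sequence of single-signal models for which $\Pr\{\|\beta X^j\|^2\ge(1+2\delta)\bar\Lambda_n\}\to1$.*

*(b) There are a null model $P_0$ and single-signal models $P_1,\dots,P_{p_n}$, where $j$ is the relevant index under $P_j$, with the following properties. They share a covariate distribution with i.i.d. standardized entries, which depends on $n$. Moreover,*
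$$P_j\{\|\beta X^j\|^2\ge(1-\delta)\bar\Lambda_n\}\to1,\qquad \Big\|P_0-p_n^{-1}\sum_jP_j\Big\|_{TV}\to0 .$$
*Every procedure $\hat\pi$ that selects at most $n$ variables satisfies $p_n^{-1}\sum_jP_j(j\in\hat\pi)\to0$.*

Thus the GIC attains the worst-case detection boundary, including its constant. For Gaussian $F$ and $\log p_n=o(n)$, this is the familiar value $2\sigma^2\log p_n$; compare Ingster, Tsybakov and Verzelen (2010). Part (b) makes no claim about sparse eigenvalues.

### 4.2 Estimation of the Penalty

By Examples 2 and 3, knowing $\sigma^2$ does not determine the penalty, so we estimate $\bar\Lambda_n$ directly. A pilot fit may already have removed the part of the noise that $\Lambda_n$ measures. We therefore compress its residuals at two higher rates, where the effect of the fit is negligible, and extrapolate.

Let $\hat e$ be the residual vector of a possibly data-dependent submodel of size at most $s_n$ such that $\Pr(\|\hat e\|\le\|\varepsilon\|)\to1$. When $q_n\le s_n$, the best subset of size $s_n$ qualifies, and so does any such submodel containing $\pi^*$. For an integer $K_n\ge1$, define
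$$\hat\Lambda_n=\frac{N_{K_n\log p_n}(\hat e)^4}{N_{K_n^2\log p_n}(\hat e)^2}.$$

**Theorem 8** *Assume A3, A5 and $q_n\le s_n$, and put $r_n=n^{-1}\log p_n$. Suppose that*
$$\frac{G_F(s_nr_n)}{G_F(K_nr_n)}\to0,\qquad\frac{G_F(K_nr_n)^2}{G_F(r_n)\,G_F(K_n^2r_n)}\to1.\tag{3}$$
*Then $\hat\Lambda_n/\bar\Lambda_n\to1$ in probability on every sequence of designs. If also A2 holds and $\bar\Lambda_n=o(n\rho_nb_n^2)$, the GIC with penalty $(1+\delta)\hat\Lambda_n$ is consistent for every $\delta>0$.*

In Examples 2 and 3, $G_F(r)\sim Cr^u\{\log(1/r)\}^v$ with $u>0$. Suppose that $s_n=n^{o(1)}$ and $\log p_n\le n^\gamma$ for some $\gamma<1$. Then (3) holds with $K_n=\lceil s_n\log n\rceil$. The same formula therefore attains the critical penalty in all three families, without knowledge of the family, scale or tail index.

### 4.3 Sub-Models and the Size of $p_n$

Theorem 2 remains valid for any list of submodels of size at most $s_n$ that contains $\pi^*$ with probability tending to 1, such as a suitable solution path. Theorem 3 applies when the list also contains the best one-variable extension of $\pi^*$.

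Condition A3 cannot be removed from Theorem 3. Take $q_n=0$ and $p_n=\lfloor n^{3/2}\rfloor$, and let $\varepsilon$ be a random permutation of $(1,1,0,\dots,0)$. Rate $(2\log n+2)/n$ describes $F_\varepsilon$ exactly, so P1 gives $\Lambda_n\ge1.5-o(1)$.

For a unit vector $a$, only a bounded number of pairs satisfy $(a_i+a_k)^2\ge1.2$. On any design, the probability that some single column gains 1.2 is thus $O(p_n/n^2)$. Larger models gain at most 2. Hence $\lambda=1.2$ is consistent, although it is below $\Lambda_n$.

## 5. Concluding Remarks

Under the conditions of Corollary 5, the error distribution affects the worst-case penalty through one value of its distortion-rate function. By P2, Gaussian errors need the smallest penalty among all distributions with the same variance. A calibration based on Gaussian errors is therefore the most optimistic one.

The threshold is a worst case over designs. A particular design can need less, and robust losses may do better on designs with a fixed sparse eigenvalue bound. We have not determined the exact threshold for a prescribed value of $\rho_n$, the exact threshold for polynomial $p_n$, or the best constant in the signal condition of Theorem 2.

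## Appendix A. Proof of Theorem 2

We drop the index $n$ from $p_n,q_n,s_n$. Let $\phi$ be a uniform random permutation and write $e_\phi=(e_{\phi(1)},\dots,e_{\phi(n)})$. Put $\kappa_n=n\log n/\log n!$, so that $1\le\kappa_n\le2$ and $\kappa_n\to1$.

We use the following theorem of Bristiel and Caputo (2024). If $\mu$ is a distribution on permutations of $\{1,\dots,n\}$ and $\mu_i$ is the distribution of the image of $i$, then
$$\sum_{i=1}^n\mathrm{KL}(\mu_i\,\|\,\text{uniform})\le\kappa_n\,\mathrm{KL}(\mu\,\|\,\text{uniform}).\tag{4}$$

**Lemma 9** *For all $a,e\in\mathbb R^n$ and $L>0$,*
$$\Pr\{\langle a,e_\phi\rangle>\|a\|N_L(e)\}\le e^{-L/\kappa_n}.$$

**Proof.** Suppose the event has larger probability, and let $\mu$ be the conditional distribution of $\phi$ on it. Then $\mathrm{KL}(\mu\,\|\,\text{uniform})<L/\kappa_n$.

Draw $\phi$ from $\mu$, draw $V$ independently and uniformly from $\{1,\dots,n\}$, and put $T=\phi(V)$. Then $T$ is uniform, and $nI(T;V)\le L$ by (4). By the Cauchy–Schwarz inequality and (1),
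$$\mathrm E_\mu\langle a,e_\phi\rangle=\sum_ia_i\,\mathrm E(e_T\mid V=i)\le\|a\|N_L(e).$$
This contradicts the definition of $\mu$. ■

**Lemma 10** *Assume A1. Let $\mathbf M$ be a nonrandom orthogonal projection of rank at most $d$, and let $\eta\in(0,1)$. Then*
$$\Pr\{\|\mathbf M\varepsilon\|>N_L(\varepsilon)/(1-\eta)\}\le(3/\eta)^de^{-L/\kappa_n}.$$

**Proof.** The unit sphere of the range of $\mathbf M$ has an $\eta$-net with at most $(3/\eta)^d$ points. Some point $a$ of the net satisfies $\langle a,\varepsilon\rangle\ge(1-\eta)\|\mathbf M\varepsilon\|$. Replace $\varepsilon$ by $\varepsilon_\phi$, condition on $\varepsilon$, and apply Lemma 9 to each point. ■

**Proof of Theorem 2.** Let $\mathbf M_\pi$ be the projection onto the columns in $\pi$. For $B$ disjoint from $\pi^*$, put
$$T_B=\|(\mathbf M_{\pi^*\cup B}-\mathbf M_{\pi^*})\varepsilon\|.$$
The least squares estimator on $\pi^*$ satisfies $\hat\beta_j^*-\beta_j^*=\langle w_j,\varepsilon\rangle$ with $\|w_j\|^2\le1/(n\rho_n)$.

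Choose $\eta>0$ such that $\kappa_n(1+\eta)/(1-\eta)^2\le1+\delta/2$ for large $n$. Apply Lemma 10 to each nonempty $B$ with $L=|B|\kappa_n(1+\eta)\log p$. Apply it also to the line spanned by each $w_j$, with $L=\kappa_n(1+\eta)\log p$. The total failure probability is at most
$$2\sum_{m\ge1}(3\eta^{-1}p^{-\eta})^m\to0.$$
By P1, outside the failure events,
$$T_B^2\le(1+\delta/2)|B|\Lambda_n,\qquad n\rho_n(\hat\beta_j^*-\beta_j^*)^2\le(1+\delta/2)\Lambda_n$$
for all $B$ and all $j\in\pi^*$.

Take $\lambda$ in the stated range. Put $\theta=(1+\delta/2)/(1+\delta)$, so that $1-\theta\ge\delta/4$. Then $T_B^2<\theta\lambda|B|$ for nonempty $B$, and
$$\sqrt{n\rho_n}\,|\hat\beta_j^*|\ge4\sqrt{\lambda/\delta}-\sqrt\lambda\ge3\sqrt{\lambda/\delta}.$$

Let $\pi\ne\pi^*$ with $|\pi|\le s$. Put $A=\pi^*\setminus\pi$, $B=\pi\setminus\pi^*$ and $h=(\mathbf M_\pi-\mathbf M_{\pi^*})Y$. The vector $h$ is a combination of at most $s+q$ columns, with coefficient $-\hat\beta_j^*$ for each $j\in A$. Hence $\|h\|^2\ge9|A|\lambda/\delta$. Also,
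$$\mathrm{RSS}(\pi)-\mathrm{RSS}(\pi^*)\ge\|h\|^2-2T_B\|h\|\ge(1-\theta)\|h\|^2-T_B^2/\theta .$$
The criterion at $\pi$ therefore exceeds its value at $\pi^*$ by at least
$$\tfrac54\lambda|A|+(\lambda|B|-T_B^2/\theta)>0 .$$
If $q=0$, then $A$ is empty, and neither $\rho_n$ nor $b_n$ is used. ■

## Appendix B. Proof of Theorem 3

**Lemma 11** *If $f=dP/dQ\le M$, then $\mathrm E_P\log^2f\le(2+\log M)\,\mathrm{KL}(P\|Q)$.*

**Proof.** For $x>0$,
$$x\log^2x\le(2+\log_+x)(x\log x-x+1).$$
For $x=e^{-t}\le1$ this is $e^t\ge1+t+t^2/2$. For $x=e^t\ge1$ it is $(2+t)e^{-t}\ge2-t$. Put $x=f$ and integrate with respect to $Q$. ■

**Lemma 12** *Fix $\delta\in(0,1)$ and let $L/\log n\to\infty$. For large $n$, the unit ball of $\mathbb R^n$ contains a set $\mathcal C$ of at most $e^L$ vectors such that*
$$\max_{c\in\mathcal C}\langle c,e\rangle\ge(1-\delta)N_L(e)\quad\text{for all }e\in\mathbb R^n.$$

**Proof.** Fix a small $\eta>0$. All estimates below are uniform in $e\ne0$. Write $N=N_L(e)$.

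*Step 1: a vector adapted to $e$.* Let $k=\lfloor\min\{\eta L/(2\log n),\sqrt n\}\rfloor$, which tends to $\infty$. Let $J$ index the $k$ largest values of $|e_i|$, and let $\tau$ be the smallest of those values. The variable $V=T\,1(T\in J)$ satisfies $nI(T;V)\le k\log n+k\le\eta L$. By (1),
$$N^2\ge\sum_{i\in J}e_i^2\ge\max\{k\tau^2,\|e\|_\infty^2\}.\tag{5}$$

Now choose $V$ in (1) so that $U_0=\mathrm E(e_T\mid V)$ satisfies $(1-\eta)N^2\le n\mathrm EU_0^2\le N^2$. Let $U$ be $U_0$ clipped to $[-\tau,\tau]$. Let $\mu_i$ be the distribution of $U$ given $T=i$, and put $\mu=n^{-1}\sum_i\mu_i$. Then $\sum_i\mathrm{KL}(\mu_i\|\mu)\le L$ and $d\mu_i/d\mu\le n$.

Define two distributions for $u\in\mathbb R^n$, both with independent coordinates.

- Under $P$, $u_i=e_i$ for $i\in J$, and $u_i\sim\mu_i$ otherwise.
- Under $Q$, every coordinate has distribution $(1-k/n)\mu+n^{-1}\sum_{i\in J}\delta_{e_i}$.

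Put $W=2\langle u,e\rangle-\|u\|^2=\|e\|^2-\|e-u\|^2$. Reproducing $e_i$ exactly on $J$, and clipping outside $J$, cannot increase the squared error. Hence $\mathrm E_PW\ge(1-\eta)N^2$. For $i\notin J$ we have $|2u_ie_i-u_i^2|\le3\tau|u_i|$, so (5) gives
$$\mathrm{Var}_PW\le9\tau^2N^2\le9N^4/k.$$
Furthermore,
$$\log\frac{dP}{dQ}\le k\log n+k+\sum_{i\notin J}\log\frac{d\mu_i}{d\mu}(u_i).$$
Under $P$, the last sum has mean at most $L$. By Lemma 11, its variance is at most $(2+\log n)L=o(L^2)$.

By Chebyshev's inequality, with $P$-probability at least $1/2$ both $W\ge(1-2\eta)N^2$ and $\log(dP/dQ)\le(1+2\eta)L$. Thus
$$Q\{W\ge(1-2\eta)N^2\}\ge\tfrac12e^{-(1+2\eta)L}.$$
When $W>0$, we have $\langle u,e\rangle/\|u\|\ge\sqrt W$. Since $Q$ is exchangeable, there is a unit vector $a$ with
$$\Pr\{\langle a_\phi,e\rangle\ge(1-2\eta)N\}\ge\tfrac12e^{-(1+2\eta)L}.\tag{6}$$

*Step 2: polynomially many shapes suffice.* We construct a subset $\mathcal A$ of the unit ball, of size at most $n^{C(\eta)}$, such that every unit vector has a permutation within distance $\eta$ of $\mathcal A$.

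Put $\xi=\eta^2/8$. Given a nonnegative decreasing vector $a$, replace its entries by their minimum on each block $\{i:(1+\xi)^l\le i<(1+\xi)^{l+1}\}$, obtaining $\tilde a$. If a level set of $a$ is $\{1,\dots,m\}$ with $m\ge1$, the corresponding level set of $\tilde a$ has at least
$$(m+1)/(1+\xi)-1\ge(1-2\xi)m$$
elements. Integrating over the levels gives
$$\|a-\tilde a\|^2\le\|a\|^2-\|\tilde a\|^2\le2\xi\|a\|^2.$$

Apply this separately to the positive and negative entries of a sorted unit vector. The result is within $\eta/2$ of that vector and lies in one of $n+1$ subspaces, each of dimension $O(\xi^{-1}\log n)$. Take $\mathcal A$ to be the union of $\eta/2$-nets of the unit balls of these subspaces.

Permute the vector $a$ in (6), and choose $a'\in\mathcal A$ with $\|a-a'\|\le\eta$. Lemma 9 at level $4L$, together with P1, gives
$$\Pr\{\langle(a-a')_\phi,e\rangle>2\eta N\}\le e^{-2L}.$$
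Hence, for large $n$,
$$\Pr\{\langle a'_\phi,e\rangle\ge(1-4\eta)N\}\ge e^{-(1+3\eta)L}.\tag{7}$$

*Step 3: one set for all $e$.* Let $\mathcal C$ consist of $\lceil n^2e^{(1+3\eta)L}\rceil$ independent random permutations of each member of $\mathcal A$. Then $|\mathcal C|\le e^{(1+4\eta)L}$ for large $n$.

Take an $\eta/\sqrt n$-net of the unit sphere with at most $(3\sqrt n/\eta)^n$ points. By (7), the inequality $\max_c\langle c,e\rangle\ge(1-4\eta)N_L(e)$ fails at a given point with probability at most $e^{-n^2}$. Some realization of $\mathcal C$ therefore satisfies it on the whole net.

Both sides of the inequality are 1-Lipschitz in $e$, and $N_L\ge n^{-1/2}$ on the sphere by (5). So it holds everywhere with the factor $1-6\eta$. Finally, replace $L$ by $L/(1+4\eta)$, use P1, and take $\eta$ small. ■

**Proof of Theorem 3.** By A3 and A4, $q<s=o(n)$ and $\log p=O(n)$. Fix a small $\eta>0$. Apply Lemma 12 with accuracy $\eta$ and
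$$L=\log\{(p-q)/n^2\}\sim\log p.$$
List the members of $\mathcal C$ as $c_{q+1},\dots,c_p$, repeating each at least $n^2$ times. Let $g_{q+1},\dots,g_p$ be independent $N(0,\mathbf I/n)$ vectors. Let $\Pi$ set the first $q$ coordinates to zero.

For suitable constants $M$ and $t>0$, the following three statements hold with probability tending to 1.

(i) Every matrix formed from $2s$ of the $g_j$ has operator norm at most $M$. This follows from the Gaussian operator norm bound and $p^{2s}=e^{O(n)}$.

(ii) For each $c\in\mathcal C$ and each $e$, some $j$ with $c_j=c$ has $\langle g_j,e\rangle\ge0$. Indeed, by Wendel (1962), $n^2$ Gaussian vectors in $\mathbb R^n$ lie in a common half-space through the origin with probability $2^{1-n^2}\sum_{i<n}\binom{n^2-1}{i}\le2^{1-n^2}n^{2n}$. A union bound over $\mathcal C$ applies.

(iii) For each $B\subset\{q+1,\dots,p\}$ of size $2s$, fix a subspace $E_B$ of the range of $\Pi$, of dimension $\lceil n/2\rceil$, orthogonal to all $c_j$ with $j\in B$. For every unit vector $\alpha$, the projection of $\sum_{j\in B}\alpha_jg_j$ onto $E_B$ has norm at least $t$.

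To verify (iii), note that for fixed $B$ and $\alpha$ the norm is at most $2t$ with probability at most $(Ct)^{n/2}$, for small $t$. Use (i) and a $t/M$-net in $\alpha$. The union bound is $p^{2s}(3M/t)^{2s}(Ct)^{n/2}$, which tends to 0 when $t$ is small enough.

Fix such a realization. For $j\le q$, let $X^j/\sqrt n$ be the $j$th coordinate vector. For $j>q$, let
$$X^j/\sqrt n=\Pi\{(1-\eta)c_j+\eta g_j/M\}.$$
By (i), $\|X^j\|^2\le n$. The two groups of columns are orthogonal, so (iii) gives $\rho_n\ge\min\{1,(\eta t/M)^2\}$.

The residual of $\pi^*$ is $\Pi\varepsilon$. Adding column $j$ lowers the RSS by at least $\langle X^j,\Pi\varepsilon\rangle^2/n$. By (ii) and Lemma 12, the largest decrease is at least
$$(1-\eta)^4N_L(\Pi\varepsilon)^2.$$

It remains to remove $\Pi$. By A1, we may take $\varepsilon=e_\phi$ with $e$ fixed. Write $N=N_L(e)$. By P3, there is a vector $v$ with $\langle v,e\rangle=N$, $\langle v,\cdot\rangle\le N_L(\cdot)$ and $\|v\|\le1$. Therefore
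$$N_L(\Pi e_\phi)\ge N-\sum_{i\le q}v_{\phi(i)}e_{\phi(i)}.$$
The sum has mean $qN/n$. By (5), its variance is at most $(q/n)\sum_iv_i^2e_i^2\le qN^2/n$. Since $q=o(n)$, we have $N_L(\Pi\varepsilon)\ge(1-\eta)N_L(\varepsilon)$ with probability tending to 1, uniformly in $e$.

Finally, P1 gives $N_L(\varepsilon)^2\ge(L/\log p)\Lambda_n$. Taking $\eta$ small completes the proof. ■

## Appendix C. Proofs of Theorems 4 and 7

Let $Z\sim F$. By P2, $\bar\Lambda_n\to\infty$. By A5, there is a sequence $\tau=\tau_n$ with
$$\tau^2=o(\bar\Lambda_n),\qquad n\,\mathrm E\{Z^21(|Z|>\tau)\}=o(\bar\Lambda_n).\tag{8}$$
Put $S_j=|\langle X^j,Y\rangle|/\|X^j\|$, with $0/0=0$. Then $S_j^2=\mathrm{RSS}(\emptyset)-\mathrm{RSS}(\{j\})$.

**Lemma 13** *In any sequence of single-signal models with relevant index $j$,*
$$S_j=\|\beta X^j\|+o_p(\bar\Lambda_n^{1/2}).$$

**Proof.** Given $\mathbf X$, the variable $\langle X^j,Y-\beta X^j\rangle/\|X^j\|$ has mean 0. Its variance is at most
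$$\max_i\mathrm E(y_i^2\mid\mathbf x_i)\le\tau^2+\sum_i\mathrm E\{y_i^21(|y_i|>\tau)\mid\mathbf x_i\},$$
which is $o_p(\bar\Lambda_n)$ by (8). ■

**Proof of Theorem 7(b).** By P1, there is $U_0$ with
$$nI(Z;U_0)\le(1-\delta/2)\log p,\qquad n\mathrm E(2ZU_0-U_0^2)\ge(1-\delta/2)\bar\Lambda_n-1 .$$
Clip $U_0$ to $[-\tau,\tau]$ and round it toward zero to a multiple of $1/n$, obtaining $V$. Clipping reduces the displayed gain by at most $4n\mathrm E\{Z^21(|Z|>\tau)\}$, and rounding reduces it by at most $2\sigma+2\tau$. Both losses are $o(\bar\Lambda_n)$.

Put $U=\mathrm E(Z\mid V)$. For large $n$, $U$ takes at most $n^2$ values. Moreover, $\mathrm E(Z\mid U)=U$, $nI(Z;U)\le(1-\delta/2)\log p$, and
$$(1-\delta/2-o(1))\bar\Lambda_n\le n\mathrm EU^2\le\bar\Lambda_n.$$

Let $\beta=(\mathrm EU^2)^{1/2}$. Under $P_0$, all covariate entries are independent copies of $U/\beta$, independent of $Y$. Under $P_j$, the pair $(y_i,\beta x_{ij})$ is distributed as $(Z,U)$, and the other entries are as before.

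By Jensen's inequality and (8),
$$n\mathrm E\{U^21(|U|>2\tau)\}\le4n\mathrm E(|Z|-\tau)_+^2=o(\bar\Lambda_n).$$
The sum of $n$ independent copies of $U^21(|U|\le2\tau)$ has variance at most $4\tau^2\bar\Lambda_n=o(\bar\Lambda_n^2)$. This proves the assertion about $\|\beta X^j\|^2$.

Let $f$ be the density of $(Z,U)$ with respect to the product of its marginals. Then $f(z,u)\le1/\Pr(U=u)$, and
$$\ell_j=dP_j/dP_0=\prod_if(y_i,\beta x_{ij}).$$
Call a value of $U$ rare if its probability is below $n^{-4}$. With probability at least $1-1/n$, column $j$ contains no rare value.

Under $P_j$, the sum of $\log f$ over the nonrare observations has mean at most $(1-\delta/2)\log p$. By Lemma 11, applied conditionally on $U$, its variance is at most $(2+4\log n)\log p$. Thus A3 gives
$$\alpha_n:=P_j(\ell_j>p^{1-\delta/4})\to0 .$$

Under $P_0$ and given $Y$, the $\ell_j$ are independent with mean 1. Setting $\ell_j$ to zero when it exceeds $p^{1-\delta/4}$ removes expected mass $\alpha_n$ and leaves a second moment of at most $p^{1-\delta/4}$. Hence
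$$\mathrm E_0\Big|p^{-1}\sum_j\ell_j-1\Big|\le2\alpha_n+p^{-\delta/8}\to0.$$
If $|\hat\pi|\le n$, the same truncation gives $p^{-1}\sum_jP_j(j\in\hat\pi)\le\alpha_n+np^{-\delta/4}\to0$. ■

**Proof of Theorem 4.** Fix $\delta\in(0,1/2)$ and use the models just constructed. By Lemma 13, $\max_jS_j^2\ge(1-2\delta)\bar\Lambda_n$ with probability tending to 1 under $p^{-1}\sum_jP_j$. The same is then true under $P_0$.

Under $P_0$, $Y=\varepsilon$ is independent of $\mathbf X$. The probability bound in the proof of Theorem 2 is uniform over designs, so it gives $\max_jS_j^2\le(1+\delta)\Lambda_n$ with probability tending to 1. Since $\delta$ is arbitrary,
$$\Lambda_n\ge(1-o_p(1))\bar\Lambda_n.\tag{9}$$

For the other direction, take $\mathcal C$ from Lemma 12 with $L=\log p$. Let $c\in\mathcal C$ maximize $A=\langle c,\varepsilon\rangle$, and put $u=\lfloor A\rfloor c$. Then
$$2\langle u,\varepsilon\rangle-\|u\|^2\ge A^2-1\ge(1-\delta)^2\Lambda_n-1 .$$
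A nonnegative integer variable with mean $m$ has entropy at most $1+\log(1+m)$. Since $\mathrm EA\le\sigma\sqrt n$, the entropy of $u$ is at most $\log p+O(\log n)$. Independence of the errors gives
$$\sum_iI(\varepsilon_i;u_i)\le I(\varepsilon;u)\le(1+o(1))\log p.$$
By P1,
$$\mathrm E\{2\langle u,\varepsilon\rangle-\|u\|^2\}\le\sum_iG_F\{I(\varepsilon_i;u_i)\}\le(1+o(1))\bar\Lambda_n .$$
Hence $\limsup\mathrm E\Lambda_n/\bar\Lambda_n\le1$. Together with (9) and $\Lambda_n\ge0$, this proves the theorem. ■

**Proof of Theorem 7(a).** Under a null model, condition on $\mathbf X$ and apply Theorems 2 and 4 with $q=0$. Under a single-signal model, Lemma 13 gives $S_j^2>\lambda_n$ with probability tending to 1. The criterion then prefers $\{j\}$ to the empty model. ■

## Appendix D. Proofs of Theorem 6 and of (2)

We use the entropy inequality
$$\mathrm E_{F'}g\le\mathrm{KL}(F'\|F)+\log\mathrm E_Fe^g.\tag{10}$$

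**Proof of Theorem 6(a).** The argument uses the duality of Bobkov and Götze (1999). If $\sigma_*<\infty$, then (10) with linear $g$ gives $(\mathrm E_{F'}Z)^2\le2\sigma_*^2\mathrm{KL}(F'\|F)$. Applying this to the conditional distributions of $Z$ yields
$$G_F(r)\le2\sigma_*^2r.\tag{11}$$

By P1, $2v=\lim_{r\to0}G_F(r)/r$ exists, and $G_F(r)\le2vr$. It remains to show $\sigma_*^2\le v$ when $v<\infty$.

Let $F'$ have mean $m$ and a bounded density with respect to $F$. For small $\alpha$, take a binary $V$ with $\Pr(V=1)=\alpha$ such that $Z\sim F'$ given $V=1$. The other conditional density is $1+O(\alpha)$, so
$$I(Z;V)=\alpha\mathrm{KL}(F'\|F)+O(\alpha^2).$$
The gain is at least $\alpha m^2$. Letting $\alpha\to0$ gives $m^2\le2v\,\mathrm{KL}(F'\|F)$. By the Gibbs variational formula,
$$\log\mathrm Ee^{tZ}=\sup_{F'}\{tm-\mathrm{KL}(F'\|F)\}\le vt^2/2.$$
Thus $\sigma_*^2\le v$. ■

**Proof of Theorem 6(b).** Write $t=t_r$, $H=H(t)$, $\alpha=e^{-H}$ and $h=\mathrm E\{Z^21(|Z|>t)\}$. Then $r=\alpha H$ and $h\ge\alpha t^2$. Fix $\eta>0$.

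*Lower bound.* Put $U=0$ if $|Z|\le t$. Otherwise put $U=\operatorname{sign}(Z)\,t(1+\eta)^l$, where $l=\lfloor\log_{1+\eta}(|Z|/t)\rfloor$. The gain is at least $h/(1+\eta)^2$.

By Jensen's inequality,
$$\mathrm E(l\mid|Z|>t)\le\tfrac12\log_{1+\eta}\{\sigma^2/(\alpha t^2)\}=O(H).$$
The entropy of $U$ is therefore at most $\alpha\{H+O(\log H)\}=(1+o(1))r$. By P1, $G_F(r)\ge(1-o(1))h/(1+\eta)^2$.

*Upper bound.* Put $K=(1+\eta)t^2/H$, which tends to $\infty$. Let $z=Z/\sqrt K$ and $\zeta=\min(Z^2,t^2)/K$. Both tend to 0 almost surely. Monotonicity of $x^2/H(x)$ gives $\Pr(\zeta>y)\le e^{-(1+\eta)y}$ for $y\ge1$ and small $r$. Hence the variables $e^\zeta$ are uniformly integrable.

Define $\psi(w)=\mathrm E\exp\{\zeta-(z-w)^2\}$. For $|w|\ge1$ and small $r$,
$$\psi(w)\le\mathrm E(e^\zeta-1)+\Pr(|z|>1/2)+e^{-1/4}<1.$$

For $|w|\le1$, put $\omega=e^{\zeta-z^2}$. Then $\omega\le1$, with equality when $|Z|\le t$. Taylor's formula gives
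$$\psi(w)\le e^{-w^2}\{1+2w\,\mathrm E(\omega z)+2w^2\,\mathrm E(\omega z^2e^{2|z|})\}.$$
The last expectation tends to 0, because its integrand tends to 0 and is at most $Ce^\zeta$. Also,
$$|\mathrm E(\omega z)|=|\mathrm E\{(1-\omega)z\}|\le\sqrt{\alpha h/K}.$$
Thus, for small $r$,
$$\log\psi(w)\le-w^2/2+2|w|\sqrt{\alpha h/K}\le2\alpha h/K.$$

Now let $I(Z;U)\le r$. With $w=U/\sqrt K$,
$$K\{\zeta-(z-w)^2\}=2ZU-U^2-(Z^2-t^2)_+ .$$
Apply (10) conditionally on $U$ to obtain
$$\mathrm E(2ZU-U^2)\le(h-\alpha t^2)+Kr+2\alpha h\le(1+\eta+2\alpha)h,$$
where we used $Kr=(1+\eta)\alpha t^2$. Let $r\to0$ and then $\eta\to0$. ■

**Proof of (2).** Put $L=\log p$ and $t=(\sum_i|\varepsilon_i|^\nu/L)^{1/\nu}$. Split $\varepsilon$ into the entries of modulus at most $t$ and the remaining entries, and center each part.

By Hoeffding's lemma and (11), the first centered part has $N_L\le t\sqrt{2L}$. By P3, the second has
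$$N_L\le\Big(t^{2-\nu}\sum_i|\varepsilon_i|^\nu\Big)^{1/2}=t\sqrt L.$$
Hence $\Lambda_n^{1/2}\le\sqrt n|\bar\varepsilon|+3t\sqrt L$, where $\bar\varepsilon$ is the sample mean. Since $\sqrt n\bar\varepsilon=O_p(1)$ and $\sum_i|\varepsilon_i|^\nu=O_p(n)$, (2) follows. ■

## Appendix E. Proof of Theorem 8

The vector $h=\varepsilon-\hat e$ lies in the span of at most $2s$ columns. If $\|\hat e\|\le\|\varepsilon\|$, then $\|h\|^2\le2\langle h,\varepsilon\rangle$, and so
$$\|h\|\le2\max_{|\pi|\le2s}\|\mathbf M_\pi\varepsilon\|.$$
Apply Lemma 10 with $\eta=1/2$ and $L=8s\log p$ to the maximal such sets, of which there are at most $p^{2s}$. The failure probability is at most $(6/p)^{2s}\to0$. By P1, with probability tending to 1,
$$\|h\|\le4\sqrt8\,N_{s\log p}(\varepsilon).$$

Conditions A3 and A5 persist when $p$ is increased. Theorem 4 therefore applies with $p^s$, $p^{K_n}$ and $p^{K_n^2}$ in place of $p$. By the first part of (3), $\|h\|^2=o_p\{nG_F(K_nr_n)\}$. By P3, for $i=1,2$,
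$$N_{K_n^i\log p}(\hat e)^2=(1+o_p(1))\,nG_F(K_n^ir_n).$$
The second part of (3) now gives $\hat\Lambda_n/\bar\Lambda_n\to1$ in probability. Consistency follows from Theorems 2 and 4, because Theorem 2 holds simultaneously over $\lambda$. ■
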